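\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{The Detection Boundary for Outside Alphas\\ When Characteristics Depend on Past Returns}
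\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choi and Yuan (2025) split pricing errors into an inside alpha, spanned by firm characteristics, and an outside alpha, orthogonal to them. Their inference conditions on the entire history of the characteristics, although size, valuation ratios and momentum are built from past returns. We determine how much outside alpha can be detected when this feedback is unrestricted. With Gaussian noise, and for an arbitrary compact class of firm-level alpha paths obeying two growth conditions, the cumulative squared Sharpe ratio of the outside alpha has a sharp detection boundary at twice the Shannon capacity of the class. Above the boundary, an out-of-sample test with finite-sample validity is consistent. Up to the boundary, one characteristic computed from past returns can give the data exactly the law of an economy with no alpha. For dense persistent alphas of relative size $\tau$, with $N$ firms and $T$ periods, the boundary is $N\log(1+T\tau^2)$, against the classical rate $\sqrt N$. A closed-form test attains it without Gaussianity. For sparse alphas, detection becomes as hard as finding the mispriced firms.
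\end{abstract}

\section{Introduction}

Whether firm characteristics account for the cross-section of expected returns is a central question of empirical asset pricing. Kelly, Pruitt and Su (2019) model both betas and alphas as linear in characteristics. Zhang (2024) and Choi and Yuan (2025) make the adequacy of the characteristics testable by adding an \emph{outside alpha}, the part of mispricing orthogonal to all of them. Choi and Yuan also provide estimators and Gaussian limits.

Two questions remain open. The first concerns feedback. The available theory conditions on past and future characteristics together, which treats them as strictly exogenous. But many of the 36 characteristics in these studies, including size, book-to-market, momentum and reversal, respond mechanically to past return shocks. The second concerns power: how much outside alpha can be present when the data show none? Without feedback, the theory of alpha tests (Gibbons, Ross and Shanken, 1989; Pesaran and Yamagata, 2024; Liu, Yan and Wang, 2026) and of Gaussian signal detection (Ingster and Suslina, 2003; Donoho and Jin, 2004) gives a reassuring answer. Alphas can be detected jointly long before they can be estimated individually.

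We show that unrestricted feedback removes this advantage entirely. Measure returns in units of idiosyncratic volatility, and let $S=\sum_t\|\alpha_t\|^2$ be the cumulative squared Sharpe ratio of the outside alpha $\alpha_t$. If the path of firm-level alphas belongs to a set $\cA\subset\R^{NT}$, the detection boundary is
\[
S=2\,\C(\cA),
\]
where $\C(\cA)$ is the capacity of the Gaussian channel with inputs in $\cA$. The contributions are as follows.

\paragraph{Modeling.} We allow any number of characteristics, which may depend in an unknown way on past returns and on the alphas themselves. Inside alphas and factor returns are unrestricted. The set $\cA$ need not be convex or symmetric, and it can describe dense, sparse or time-varying mispricing.

\paragraph{Methodology.} We base inference on the realized mean--variance gain of a characteristic-neutral trading strategy. The test has the stated level in finite samples under a bound on conditional variances.

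\paragraph{Theoretical Contributions.} We prove nonasymptotic upper and lower bounds with the same leading constant. The number $2\C$ is the detection boundary, the minimal length of an honest confidence interval for $S$, and the minimax cumulative error in estimating firm-level outside alphas in real time.

\paragraph{Implications.} For dense alphas, the least favorable characteristic is cumulative return, a stylized version of log size. At the sample dimensions of Choi and Yuan, it can conceal an outside alpha with an annual Sharpe ratio of $4.8$.

\medskip
Several ideas behind the argument are classical. Heterogeneity can mimic state dependence (Feller, 1943), and dispersion in mean returns can mimic momentum (Conrad and Kaul, 1998). Feedback can obstruct identification in panels (Chamberlain, 2022) and enlarge estimation error in regression (Lai and Wei, 1982; Lattimore, 2023). Da, Nagel and Xiu (2024) quantify the Sharpe ratio that arbitrageurs lose to learning. Mathematically, the closest work is No and Weissman (2014). Building on Duncan (1970) and Merhav and Feder (1995), they express the minimax error of causal \emph{estimation} in a fully observed Gaussian channel through capacity.

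Our result is that capacity governs \emph{testing} under unknown feedback. This requires a bound on prediction error that holds with high probability for every alpha and every adaptive sequence of projections. It also requires showing that a characteristic which absorbs everything learned about the alphas absorbs almost nothing of what remains unknown.

Section~\ref{sec:model} presents the model and Section~\ref{sec:method} the procedure. Section~\ref{sec:theory} contains the main results, Section~\ref{sec:app} applies them, and Section~\ref{sec:end} concludes. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $x_+=\max(x,0)$. Mutual information is $I(\cdot\,;\cdot)$ and relative entropy is $\KL$. Unless stated otherwise, $c$ is an absolute constant that may change from line to line.

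\section{Modeling Outside Alphas under Feedback}\label{sec:model}

\subsection{The Model}

An \emph{economy} is a filtered probability space carrying adapted characteristics $X_t$, with $N$ rows, and adapted returns $R_{t+1}\in\R^N$ such that
\begin{equation}\label{eq:model}
R_{t+1}=X_tg_{t+1}+\alpha_t+E_{t+1},\qquad \alpha_t=M_ta_t,\qquad t=1,\dots,T.
\end{equation}
Here $P_t$ is the projection onto the column span of $X_t$, $M_t=I_N-P_t$, and the noise $E_{t+1}$ is $\cF_{t+1}$-measurable. Only $(X_t,R_{t+1})_{t\le T}$ is observed. The coefficients $g_{t+1}$ are arbitrary. They cover the term $\eta+\Gamma\breve f_{t+1}$ of Choi and Yuan, with any number of factors of any strength.

The vector $a_t$ holds the firm-level alphas, and $\alpha_t$ is the part that the characteristics leave unexplained. The path $a=(a_1,\dots,a_T)$ is deterministic or, more generally, $\cF_1$-measurable. Since $P_ta_t$ can be absorbed into $X_tg_{t+1}$, a constant path gives the usual panel with firm fixed effects. With unit noise covariance, $\|\alpha_t\|$ is the highest Sharpe ratio of a characteristic-neutral portfolio for an investor who knows $a_t$. Our target is
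\[
S=\sum_{t=1}^T\|\alpha_t\|^2 .
\]

\subsection{Comparison with Choi and Yuan (2025)}

Choi and Yuan specify $\alpha_t=M_t\Omega(\Omega^\top M_t\Omega/N)^{-1/2}\delta_{o,t}$ for a chosen matrix $\Omega$. Model~\eqref{eq:model} omits the normalizing matrix and needs no $\Omega$. The two describe the same alphas when the characteristics are constant. In general they differ. The normalization forces $\|\alpha_t\|^2=N\|\delta_{o,t}\|^2$, so outside alpha cannot shrink when a characteristic comes to track it. We allow it to shrink. Our results concern~\eqref{eq:model} and do not contradict their theorems.

\subsection{The Testing Problem}

The null class $\cP_0(\bar\sigma)$ consists of the economies with $a=0$ and
\[
\E[E_{t+1}\mid\cF_t]=0,\qquad \Cov(E_{t+1}\mid\cF_t)\preceq\bar\sigma^2I_N .
\]
It permits heavy tails and conditional heteroskedasticity. A test has level $\gamma$ if it rejects with probability at most $\gamma$ throughout $\cP_0(\bar\sigma)$.

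Along a sequence of problems, we call $B$ the \emph{detection boundary} of a class $\cP$ of economies if, for all $\gamma,\delta\in(0,1)$:
\begin{itemize}
\item[(i)] some level-$\gamma$ test satisfies $\sup_{\cP}\P\{\text{accept},\ S\ge(1+\delta)B\}\to0$;
\item[(ii)] there are economies in $\cP$ with $\P\{S\ge(1-\delta)B\}\to1$ against which every level-$\gamma$ test has power at most $\gamma+o(1)$.
\end{itemize}

\section{Estimation and Testing}\label{sec:method}

\subsection{From Real-Time Estimates to a Test}

A \emph{real-time estimator} $\hat\alpha_t$ is a function of $X_1,R_2,\dots,R_t,X_t$. Its loss is
\[
\cL(\hat\alpha)=\sum_{t=1}^T\|\hat\alpha_t-\alpha_t\|^2 .
\]
Multiplying by $M_t$ cannot increase the loss, so we take $\hat\alpha_t=M_t\hat\alpha_t$. Holding $\hat\alpha_t$ as a portfolio yields the mean--variance gain
\begin{equation}\label{eq:gain}
\hat S=\sum_{t=1}^T\big(2\hat\alpha_t^\top R_{t+1}-\|\hat\alpha_t\|^2\big)
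=S-\cL(\hat\alpha)+2\sum_{t=1}^T\hat\alpha_t^\top E_{t+1}.
\end{equation}
The nuisance $g_{t+1}$ has disappeared, and the last term is a martingale under any feedback.

\subsection{Choice of the Estimator}

For a general class, we obtain $\hat\alpha$ from a convex minimax problem in the proof of Theorem~\ref{thm:upper}. We make no claim about its computational cost. For dense persistent alphas, recursive ridge regression suffices:
\begin{equation}\label{eq:ridge}
\hat\alpha_t=M_t\Lambda_t^{-1}\sum_{s<t}M_sR_{s+1},\qquad \Lambda_t=\epsilon^{-1}I_N+\sum_{s<t}M_s .
\end{equation}

\subsection{Procedure}

\begin{enumerate}
\item Compute $\hat\alpha_t$ at each date and form $\hat S$.
\item Reject the absence of outside alpha if $\hat S\ge4\bar\sigma^2/\gamma$.
\item Report the interval $\mathcal I=[(\hat S-\Delta)_+,\ (\hat S+2\C+\Delta)_+]$ for $S$, with $\C$ and $\Delta$ as defined in the next section.
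\end{enumerate}

\section{Inference and Asymptotic Theory}\label{sec:theory}

\subsection{Setup and Regularity Conditions}

\begin{assumption}[Alphas and Noise]\label{as:main}
The path $a$ lies in a known compact set $\cA\subset\R^{NT}$. Given $\cF_t$, the noise $E_{t+1}$ is $\cN(0,I_N)$.
\end{assumption}

Let $\cP(\cA)$ be the class of all such economies. It places no condition on the characteristics beyond adaptedness. Define
\[
\C=\max_{\pi}I(a;a+G),
\]
where $a\sim\pi$, the prior $\pi$ is supported on $\cA$, and $G\sim\cN(0,I_{NT})$ is independent of $a$. Mutual information is weakly continuous on these priors, so a maximizer $\pi^*$ exists. The remainders involve
\[
\rho=\sup_{\cA}\max_t\|a_t\|,\qquad D^2=\rho^2+2\rho\sup_{\cA}\sum_{t<T}\|a_{t+1}-a_t\|,
\]
\[
r_L=(1+D)(1+D+\sqrt{\C})+D\sqrt{LT}.
\]
For constant alphas, $D=\rho$ is the largest one-period Sharpe ratio in the class.

\begin{assumption}[Growth Conditions]\label{as:growth}
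(i) $\C\to\infty$ and $D^2+\bar\sigma^2=o(\C)$. (ii) For some $L\in\{1,\dots,N\}$ with $\bar\sigma^2\ge1+\rho^2/L$, we have $LTD^2=o(\C^2)$.
\end{assumption}

Condition (i) says that alphas are learned over many periods. Condition (ii) says that the uncertainty about them is spread over many more than $L$ directions. Together they give $r_L=o(\C)$. For constant alphas with $T\rho^2=O(\C)$, both hold with $L=1$ and $\bar\sigma^2=1+\rho^2$ as soon as $T,\C\to\infty$. The first two theorems do not use this assumption.

\subsection{Main Results}

We begin with what can be guaranteed under every form of feedback.

\begin{theorem}[Upper Bound]\label{thm:upper}
There is a real-time estimator, depending only on $\cA$, with $\|\hat\alpha_t\|\le\rho$ and the following properties for every $\gamma\in(0,1)$.
\begin{itemize}
\item[(a)] $\sup_{\cP(\cA)}\E(\cL(\hat\alpha)-2\C)_+\le c\,r_1$.
\item[(b)] The test has level $\gamma$, and for every $x>0$,
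\[
\sup_{\cP(\cA)}\P\{\text{\rm accept},\ S\ge2\C+4\bar\sigma^2/\gamma+x\}\le c\,r_1/x .
\]
\item[(c)] With $\Delta=(4\bar\sigma^2+c\,r_1)/\gamma$, the interval $\mathcal I$ contains $S$ with probability at least $1-\gamma$ throughout $\cP(\cA)\cup\cP_0(\bar\sigma)$.
\end{itemize}
\end{theorem}

The bounds do not depend on the number of characteristics. The next theorem shows that one characteristic already makes them tight.

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $L\in\{1,\dots,N\}$ there is an economy in $\cP(\cA)$ with $g\equiv0$, whose $L$ characteristics are functions of past returns and satisfy $X_t^\top X_t=NI_L$, such that:
\begin{itemize}
\item[(a)] the data have exactly the law of an economy in $\cP_0\big(\sqrt{1+\rho^2/L}\big)$;
\item[(b)] $\E|S-2\C|\le c\,r_L$;
\item[(c)] the law of the returns is within total variation distance $D$ of $\cN(0,I_{NT})$.
\end{itemize}
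\end{theorem}

For $L=1$, the characteristic is proportional to the posterior mean of $a_t$ under $\pi^*$. It can be read as a valuation ratio that reflects what the market has learned. Whatever is learned moves inside at once, and the outside alpha is the market's remaining error. The bound applies even to an econometrician who knows $g$ and the feedback rule. By (c), when $D\to0$ it also applies to one who knows that the noise is standard Gaussian.

\begin{theorem}[Detection Boundary]\label{thm:boundary}
Under Assumption~\ref{as:growth}:
\begin{itemize}
\item[(a)] the detection boundary of $\cP(\cA)$ is $2\C$;
\item[(b)] $\mathcal I$ has length at most $(2+o(1))\C$, and every interval with coverage $1-\gamma$ on $\cP(\cA)\cup\cP_0(\bar\sigma)$ has length at least $(2-o(1))\C$ with probability at least $1-2\gamma-o(1)$ in some null economy;
\item[(c)] $\inf_{\hat\alpha}\sup_{\cP(\cA)}\E\cL(\hat\alpha)=(2+o(1))\C$, the infimum being over real-time estimators.
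\end{itemize}
\end{theorem}

In view of~\eqref{eq:gain}, outside alpha is certain to be detectable precisely when it is large enough to cover the worst-case cost of learning it.

\section{Application to Dense and Sparse Mispricing}\label{sec:app}

Throughout this section, $\bar\sigma>1$ is fixed.

\subsection{Dense Persistent Alphas}

Here the least favorable characteristic is familiar. Let
\[
X_t=x_1+\sum_{s=2}^tR_s ,
\]
which approximates log size with initial value $x_1\in\R^N$. The following is a Gaussian version of Feller's equivalence between heterogeneity and contagion.

\begin{proposition}[Size Conceals Outside Alpha]\label{prop:size}
Let $N\ge2$, $\epsilon>0$ and $v_t=(\epsilon^{-1}+t-1)^{-1}$. With independent standard Gaussian $E_{t+1}$, the following economies generate the same law of the data:
\begin{align*}
\text{\rm(I)}\quad&R_{t+1}=a+E_{t+1},\qquad a\sim\cN(\epsilon x_1,\epsilon I_N);\\
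\text{\rm(II)}\quad&R_{t+1}=v_tX_t+(1+v_t)^{1/2}E_{t+1}.
\end{align*}
In {\rm(II)}, $S=0$. In {\rm(I)}, $\E S\ge(N-1)\log(1+T\epsilon)$ and $\Var S\le2N(\E S)^2/(N-1)^2$.
\end{proposition}

For illustration, take $N=973$ and $T=240$ as in Choi and Yuan, $x_1=0$, and monthly alphas whose dispersion is $5\%$ of idiosyncratic volatility. Then $\E S\ge456$ in (I). This is $78\%$ of all squared mispricing and corresponds to an annual Sharpe ratio of $4.8$. Yet the same data arise from a pure inside alpha, with Gaussian noise whose variance moves by at most $0.25\%$.

No other feedback conceals more, to first order. Let $\cP_\tau$ be the class of economies with constant alphas satisfying $\|a_t\|^2\le N\tau^2$, in which the coordinates of $E_{t+1}$ are conditionally independent given $\cF_t$, with mean zero, variance one and fourth moments at most a fixed $\kappa\ge3$.

\begin{theorem}[Dense Alphas]\label{thm:dense}
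Let $N,T\to\infty$ at any relative rate, with $\tau=O(1)$ and $NT\tau^2\to\infty$. The detection boundary of $\cP_\tau$ is
\[
N\log(1+T\tau^2).
\]
It is attained by the estimator~\eqref{eq:ridge} with $\epsilon=\min\{\tau^2,(\log T)^{-1/2}\}$.
\end{theorem}

When alphas may be of the same order as the noise, the boundary is $N\log T$.

\subsection{Sparse and Transitory Alphas}

Divide the sample into $k\ge1$ spells of $h$ periods. Fix $\beta\in(0,1)$ and $\vartheta>0$. Let $\cA$ consist of the paths that are constant within each spell and have at most $s=\lfloor N^{1-\beta}\rfloor$ nonzero alphas at each date, each of magnitude at most $(2\vartheta\log N/h)^{1/2}$.

\begin{corollary}[Sparse Alphas]\label{cor:sparse}
As $N,h\to\infty$, with $k$ arbitrary, the detection boundary of $\cP(\cA)$ is $2ks\min(\vartheta,\beta)\log N$.
\end{corollary}

In this class $S\le2ks\vartheta\log N$. So if $\vartheta\le\beta$, essentially the largest possible outside alpha can be concealed. The line $\vartheta=\beta$ is the classical threshold for recovering most of the support. For one spell and no characteristics, the Gaussian detection threshold lies strictly below it, and is zero when $\beta\le1/2$ (Ingster and Suslina, 2003; Donoho and Jin, 2004).

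\subsection{Which Feedback Matters?}

The loss of power comes from long memory in the characteristics. Under the same null, short memory restores the classical rate.

\begin{proposition}[Short Memory]\label{prop:short}
Let $T=4n$. Consider economies with constant alpha $a\in\R^N$ and standard Gaussian noise, in which $X_t$ is determined by $\cF_1$ and $(E_s)_{t-T/2<s\le t}$. There is a level-$\gamma$ test such that, in all these economies and for all $A\ge c\bar\sigma^2/\sqrt\gamma$,
\[
\P\big\{\text{\rm accept},\ S\ge\max(A\sqrt N,\ 0.9\,T\|a\|^2)\big\}\le c/A .
\]
\end{proposition}

By contrast, Proposition~\ref{prop:size} with $x_1=0$, $N\to\infty$ and $T\epsilon\to0$ gives undetectable economies with $S/(T\|a\|^2)\to1$ in probability and $S$ of any order $o(N)$.

Rank normalization does not by itself prevent concealment.

\begin{proposition}[Rank-Normalized Characteristics]\label{prop:rank}
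Let $k$ be a positive integer with $\delta=2^{1-k}\rho\sqrt{NT}\le1$. There is an economy in $\cP(\cA)$ whose characteristics are a constant and $2k$ cross-sectional ranks, with $\E|S-2\C|\le c\,r_{2k+1}$, and whose data are within total variation distance $\delta$ of those of an economy in $\cP_0(\sqrt{1+\rho^2})$.
\end{proposition}

\section{Concluding Remarks}\label{sec:end}

When characteristics respond to past returns in an unknown way, the total outside alpha can be located only within an interval whose worst-case length is twice the capacity of the alpha class. A rejection by the out-of-sample test remains valid evidence of outside alpha. A failure to reject is much weaker evidence that the characteristics are complete than the exogenous theory suggests, and a significant inside alpha may come entirely from constant firm-level alphas.

Three problems remain: efficient computation of the estimator for general classes, the sharp constant for general classes under non-Gaussian noise, and the sparse boundary when the characteristics must be both bounded and well conditioned.

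\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Chamberlain, G. (2022). Feedback in panel data models. \emph{J. Econometrics} 226, 4--20.

Choi, J. and Yuan, M. (2025). Inferential theory for pricing errors with latent factors and firm characteristics. arXiv:2511.03076.

Conrad, J. and Kaul, G. (1998). An anatomy of trading strategies. \emph{Rev. Financ. Stud.} 11, 489--519.

Da, R., Nagel, S. and Xiu, D. (2024). The statistical limit of arbitrage. NBER Working Paper 33070.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.

Dubins, L. E. and Savage, L. J. (1965). A Tchebycheff-like inequality for stochastic processes. \emph{Proc. Natl. Acad. Sci.} 53, 274--275.

Duncan, T. E. (1970). On the calculation of mutual information. \emph{SIAM J. Appl. Math.} 19, 215--220.

Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.

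Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176, 737--755.

Feller, W. (1943). On a general class of ``contagious'' distributions. \emph{Ann. Math. Statist.} 14, 389--400.

Gibbons, M. R., Ross, S. A. and Shanken, J. (1989). A test of the efficiency of a given portfolio. \emph{Econometrica} 57, 1121--1152.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Kelly, B. T., Pruitt, S. and Su, Y. (2019). Characteristics are covariances: A unified model of risk and return. \emph{J. Financ. Econ.} 134, 501--524.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10, 154--166.

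Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. \emph{Conference on Learning Theory}.

Liu, A., Yan, G. and Wang, Z. (2026). Adaptive tests of pricing restrictions with observed and latent factors. arXiv:2611.25549.

Merhav, N. and Feder, M. (1995). A strong version of the redundancy-capacity theorem of universal coding. \emph{IEEE Trans. Inform. Theory} 41, 714--722.

No, A. and Weissman, T. (2014). Minimax filtering regret via relations between information and estimation. \emph{IEEE Trans. Inform. Theory} 60, 4832--4847.

Paouris, G. and Valettas, P. (2018). A Gaussian small deviation inequality for convex functions. \emph{Ann. Probab.} 46, 1441--1454.

Pesaran, M. H. and Yamagata, T. (2024). Testing for alpha in linear factor pricing models with a large number of securities. \emph{J. Financ. Econometrics} 22, 407--460.

Polyanskiy, Y. and Verd\'u, S. (2014). Empirical distribution of good channel codes with nonvanishing error probability. \emph{IEEE Trans. Inform. Theory} 60, 5--21.

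Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.

Zhang, C. (2024). Testing pricing errors of models with latent factors and firm characteristics as covariances. \emph{Management Sci.} 70, 1706--1728.
\par}

\appendix
\section{Proofs}

For a prior $\pi$ on $\R^{NT}$ and $z\in\R^{NT}$, define
\begin{align*}
\imath_a(z)&=-\log\int\exp\Big\{(b-a)^\top z-\tfrac12\|b-a\|^2\Big\}\,\pi(db),\\
J&=-\log\int\exp\sum_t\Big\{(b_t-a_t)^\top M_tE_{t+1}-\tfrac12\|M_t(b_t-a_t)\|^2\Big\}\,\pi(db).
\end{align*}
These are Gaussian log likelihood ratios of the truth against the mixture, for complete and for projected observations. We take $\pi=\pi^*$ unless stated otherwise. Let $Z_t$ be i.i.d.\ $\cN(0,I_N)$ and independent of the economy, and set
\[
G_t=M_tE_{t+1}+P_tZ_t,\qquad G_t'=P_tE_{t+1}+M_tZ_t .
\]
The pair $(G_t,G_t')$ is an $\cF_t$-measurable orthogonal transformation of $(E_{t+1},Z_t)$. Under Assumption~\ref{as:main}, all the $G_t$ and $G_t'$ are therefore i.i.d.\ $\cN(0,I_N)$ and independent of $a$.

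We use the inequality of Dubins and Savage (1965). If $H$ is the final value of a martingale started at zero, with cumulative conditional variance $V$, then
\begin{equation}\label{eq:DS}
\P\{H\ge bV+x\}\le(1+bx)^{-1},\qquad b,x>0.
\end{equation}

\subsection{Proof of main results}

\subsubsection{Proof of Theorem \ref{thm:upper}}

(a) We first reduce to a dominated family. Let $\omega$ be as in Lemma~\ref{lem:bayes}. Fix a finite $\omega$-net of the orthogonal projections of $\R^N$, and let $\tilde M_t$ be its first element within distance $\omega$ of $M_t$. Draw independent $\xi_{t+1}\sim\cN(0,I_N)$ and put
\[
\tilde R_{t+1}=M_tR_{t+1}+P_t\xi_{t+1}=\alpha_t+(M_tE_{t+1}+P_t\xi_{t+1}).
\]
After adjoining $\xi$ to the filtration, $\tilde R$ is the return process of an economy in $\cP(\cA)$ with $g\equiv0$. In every economy, the law of $(\tilde M_t,\tilde R_{t+1})_{t\le T}$ is absolutely continuous with respect to one probability measure $\mu$, a product of uniform laws on the net and standard Gaussian laws.

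Let $\mathcal W$ be the set of sequences $w=(w_t)$ in which $w_t$ is a measurable function of $(\tilde M_1,\tilde R_2,\dots,\tilde R_t,\tilde M_t)$ and $\|w_t\|\le\rho$. It is closed, bounded and convex in $L^2(\mu)$, hence weakly compact. Consider
\[
\Phi(w,\P)=\E(\cL(w)-2\C)_+ .
\]
This is convex in $w$. It is norm continuous by absolute continuity and bounded convergence, so it is weakly lower semicontinuous. It is affine in the joint law of $(a,M,\tilde R)$ and continuous in total variation. These laws form a convex set, because a mixing label can be placed in $\cF_1$. The minimax theorem of Sion (1958) gives
\[
\min_{w\in\mathcal W}\sup_{\P}\Phi(w,\P)=\sup_{\P}\min_{w\in\mathcal W}\Phi(w,\P)\le c\,r_1,
\]
where the inequality is Lemma~\ref{lem:bayes}. Take a minimizer $w$, and let $\hat\alpha_t$ be $M_t$ times the average of $w_t$ over $\xi$. Jensen's inequality proves (a).

(b) Put $H=2\sum_t\hat\alpha_t^\top E_{t+1}$ and $U=\sum_t\|\hat\alpha_t\|^2$. Under the null, $\hat S=H-U$, and the cumulative conditional variance of $H$ is at most $4\bar\sigma^2U$. By~\eqref{eq:DS}, $\P\{\hat S\ge x\}\le4\bar\sigma^2/x$. This proves the level claim for any real-time estimator.

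In $\cP(\cA)$ we have $\E|H|\le2\rho\sqrt T\le2r_1$. By~\eqref{eq:gain}, the event in (b) implies $(\cL-2\C)_++|H|\ge x$. Apply Markov's inequality.

(c) Under the null, $0\in\mathcal I$ whenever the test accepts. In $\cP(\cA)$, \eqref{eq:gain} shows that $S\in\mathcal I$ whenever $(\cL-2\C)_++|H|\le\Delta$. Apply Markov's inequality again. \qed

\subsubsection{Proof of Theorem \ref{thm:lower}}

Draw $a\sim\pi^*$ and let $\cG_t=\sigma(R_2,\dots,R_t)$. Define recursively
\[
m_t=\E[a_t\mid\cG_t],\qquad \Sigma_t=\Cov(a_t\mid\cG_t),
\]
using Bayes' formula, so that they are defined for every history. Choose $X_t$ measurably, with $X_t^\top X_t=NI_L$, so that its span contains $m_t$ and $L-1$ leading eigenvectors of $\Sigma_t$. Set $R_{t+1}=M_ta_t+E_{t+1}$. With $\cF_t=\sigma(a,E_2,\dots,E_t)$, this economy is in $\cP(\cA)$.

(a) We have $\E[R_{t+1}\mid\cG_t]=M_tm_t=0$ and $\Cov(R_{t+1}\mid\cG_t)=I_N+M_t\Sigma_tM_t$. The norm of $M_t\Sigma_tM_t$ is at most the $L$th eigenvalue of $\Sigma_t$, which is at most $\tr\Sigma_t/L\le\rho^2/L$. Thus the same data, with filtration $(\cG_t)$ and noise $R_{t+1}$, form a null economy.

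(b) Since $\E[\alpha_t\mid\cG_t]=0$, Lemma~\ref{lem:bayes} with $\tilde M_t=M_t$ gives $\E(S-2\C)_+\le c\,r_1$. It remains to show that
\begin{equation}\label{eq:mean}
\E S\ge2\C-D^2-D\sqrt{LT}.
\end{equation}
The proof uses only that $P_t$ is a function of past returns with rank at most $L$.

Put $Y_t=a_t+G_t$ and $\cH_t=\sigma(Y_s,G_s':s<t)$. Since $R_{t+1}=M_tY_t+P_tG_t'$, induction gives $\cG_t\subset\cH_t$. Since $G'$ is independent of $(a,Y)$,
\[
\Psi_t:=\Cov(a_t\mid\cH_t)=\Cov(a_t\mid Y_1,\dots,Y_{t-1}).
\]
As $M_t$ is $\cH_t$-measurable,
\[
\E S\ge\sum_t\E\tr\Psi_t-\sum_t\E\tr(P_t\Psi_t).
\]
For the first sum, use the chain rule and compare the law of $Y_t$ with $\cN(\E[a_t\mid\cH_t],I_N)$:
\[
\C=I(a;Y)=\sum_tI(a;Y_t\mid Y_1,\dots,Y_{t-1})\le\tfrac12\sum_t\E\tr\Psi_t .
\]
For the second, let $\lambda_{t1},\dots,\lambda_{tL}$ be the largest eigenvalues of $\Psi_t$ and put $y_{tj}=\lambda_{tj}^2/(1+\lambda_{tj})$. Lemma~\ref{lem:revision} gives $\sum_{t,j}\E y_{tj}\le D^2$. Also $\lambda_{tj}\le y_{tj}+\sqrt{y_{tj}}$. By Cauchy--Schwarz,
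\[
\sum_t\E\tr(P_t\Psi_t)\le\sum_{t,j}\E\lambda_{tj}\le D^2+D\sqrt{LT}.
\]
This proves~\eqref{eq:mean}. Finally, $\E|S-2\C|=2\E(S-2\C)_++2\C-\E S\le c\,r_L$.

(c) We may assume $D\le1$, so that $\rho\le1$. Given $\cG_t$, let $\alpha_t'$ be an independent copy of $\alpha_t$. The $\chi^2$ divergence of the conditional law of $R_{t+1}$ from $\cN(0,I_N)$ is
\[
\E[e^{\alpha_t^\top\alpha_t'}\mid\cG_t]-1\le\E[(\alpha_t^\top\alpha_t')^2\mid\cG_t]=\|M_t\Sigma_tM_t\|_{\rm F}^2 .
\]
Here we used $e^x\le1+x+x^2$ on $[-1,1]$ and the zero conditional mean of $\alpha_t$. Lemma~\ref{lem:revision}(b), applied to $\alpha_t$, bounds the expectation of the right side by $2\E\|\E[a_t\mid\cG_{t+1}]-m_t\|^2$. Since $\KL\le\chi^2$, the chain rule and Lemma~\ref{lem:revision}(a) bound the total relative entropy by $2D^2$. Pinsker's inequality gives (c). \qed

\subsubsection{Proof of Theorem \ref{thm:boundary}}

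All upper bounds follow from Theorem~\ref{thm:upper}, since $r_L+\bar\sigma^2=o(\C)$.

In the economy of Theorem~\ref{thm:lower}, $S/(2\C)\to1$ in $L^1$ and the data have a null law. Every level-$\gamma$ test therefore has power at most $\gamma$. An interval with the stated coverage contains both $0$ and $S$ with probability at least $1-2\gamma$, and its length has the same law in the matching null economy. Finally, $\E[\alpha_t\mid\cG_t]=0$ gives $\E\cL(\hat\alpha)\ge\E S$ for every real-time estimator. \qed

\subsubsection{Proof of Proposition \ref{prop:size}}

In (I), the law of $a$ given $R_2,\dots,R_t$ is $\cN(v_tX_t,v_tI_N)$. The conditional law of $R_{t+1}$ is thus $\cN(v_tX_t,(1+v_t)I_N)$, as in (II). Moreover, $\|M_ta\|^2=\|M_t(a-v_tX_t)\|^2$ is distributed as $v_t\chi^2_{N-1}$, or as $v_1\chi^2_N$ if $t=1$ and $x_1=0$. Hence $\E S\ge(N-1)\sum_tv_t$, and Minkowski's inequality gives $(\Var S)^{1/2}\le\sqrt{2N}\sum_tv_t$. Lastly, $\sum_tv_t\ge\log(1+T\epsilon)$. \qed

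\subsubsection{Proof of Theorem \ref{thm:dense}}

Constants may depend on $\kappa$, and $a\in\R^N$ denotes the constant alpha. Put
\[
B=N\log(1+T\tau^2),\qquad v=T\epsilon,\qquad B'=N\log(1+v)+N(\tau^2/\epsilon-1).
\]
Then $B\to\infty$ and $\epsilon\to0$. Both $B'$ and $N\log(1+v)$ equal $(1+o(1))B$. This is immediate if $\epsilon=\tau^2$. Otherwise both logarithms are $(1+o(1))\log T$, while $\tau^2/\epsilon=O(\sqrt{\log T})$.

\emph{Lower bound.} Apply Proposition~\ref{prop:size} with $x_1=0$ and prior variance $(1-N^{-1/4})\epsilon$. Economy (II) eventually lies in $\cP_0(\bar\sigma)$. In (I), $S\ge(1-o_p(1))B$, and the event $\|a\|^2\le N\tau^2$ has probability tending to one. Conditioning on it gives an economy in $\cP_\tau$ and changes all probabilities by $o(1)$.

\emph{Loss of the ridge estimator.} Let $\pi$ be the $\cN(0,\epsilon I_N)$ prior on constant paths. Put
\[
e_t=\alpha_t-\hat\alpha_t,\qquad W_t=M_t\Lambda_t^{-1}M_t\preceq\epsilon I_N,\qquad Q_t=W_t(I_N+W_t)^{-1}.
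\]
Successive Gaussian integration gives the algebraic identity
\[
2J=\sum_t\Big\{\log\det(I_N+W_t)+(e_t+E_{t+1})^\top(I_N+W_t)^{-1}(e_t+E_{t+1})-\|E_{t+1}\|^2\Big\}.
\]
Since $\log\det(I_N+W_t)\ge\tr Q_t$, it follows that
\begin{equation}\label{eq:ridgeJ}
2J\ge\frac{\cL(\hat\alpha)}{1+\epsilon}+H',
\end{equation}
where $H'$ is the martingale
\[
H'=\sum_t\Big\{2e_t^\top(I_N+W_t)^{-1}E_{t+1}-E_{t+1}^\top Q_tE_{t+1}+\tr Q_t\Big\}.
\]
We have
\[
\sum_t\|Q_t\|_{\rm F}^2\le\sum_t\log\det(I_N+W_t)=\log\det(\epsilon\Lambda_{T+1})\le N\log(1+v).
\]
Conditional independence and the fourth moment bound then give $\E H'^2\le c(\E\cL+B')$.

With $\bar G=T^{-1/2}\sum_tG_t$, one more Gaussian integration gives
\[
2\imath_a(G)=N\log(1+v)+\frac{T\|a\|^2+2\sqrt T\,a^\top\bar G-v\|\bar G\|^2}{1+v}.
\]
The $G_t$ are martingale differences with conditional covariance $I_N$, and $\|G_t\|^2$ has conditional variance at most $cN$. Expanding $\|\bar G\|^2$ into diagonal and off-diagonal terms shows that it has mean $N$ and variance at most $cN$. Also $\E(a^\top\bar G)^2\le N\tau^2$. Since
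\[
\frac{NT\tau^2-Nv}{1+v}\le N\Big(\frac{\tau^2}{\epsilon}-1\Big),\qquad \frac{Nv}{1+v}\le\frac{NT\tau^2}{1+v}\le B',
\]
we get $\E(2\imath_a(G)-B')_+\le c\sqrt{B'}$. Lemma~\ref{lem:proj} gives $\E(2J-B')_+\le2+c\sqrt{B'}$. Taking expectations in~\eqref{eq:ridgeJ} shows that $\E\cL=O(B)$, so $H'=O_p(\sqrt B)$. Using~\eqref{eq:ridgeJ} again,
\[
\cL(\hat\alpha)\le(1+o_p(1))B\quad\text{uniformly over }\cP_\tau.
\]

\emph{Power.} Let $H$ and $U$ be as in the proof of Theorem~\ref{thm:upper}(b), which also gives the level. Note that $U\le2S+2\cL$. By the last display and~\eqref{eq:DS}, with probability tending to one uniformly,
\[
\cL\le(1+\delta/4)B,\qquad H\ge-\delta U/50-\delta B/8.
\]
If in addition $S\ge(1+\delta)B$, then \eqref{eq:gain} gives
\[
\hat S\ge(1-\delta/25)S-(1+\delta/25)\cL-\delta B/8\ge\delta B/4.
\]
This eventually exceeds the critical value. \qed

\subsubsection{Proof of Corollary \ref{cor:sparse}}

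The capacity of a product of independent channels is the sum of their capacities, so consider one spell. Put $u=2\vartheta\log N$. By sufficiency, the channel observes an $s$-sparse vector, with entries bounded by $\sqrt u$, in standard Gaussian noise.

Comparison with $\cN(0,I_N)$ bounds its capacity by $su/2$. Conditioning on a set of size $s$ containing the support bounds it by
\[
\log\binom Ns+\frac s2\log(1+u)=(1+o(1))s\beta\log N .
\]
For a lower bound, fix $0<b<\min(\vartheta,\beta)$ and take $s$ disjoint groups of $\lfloor N^b\rfloor$ firms. In each group, independently, give one uniformly chosen firm the value $\sqrt u$. The largest observation in the group identifies that firm with probability tending to one. Fano's inequality gives mutual information at least $(1-o(1))sb\log N$. Hence
\[
\C=(1+o(1))ks\min(\vartheta,\beta)\log N.
\]

Here $\rho^2=su/h$ and $D^2\le4k\rho^2=o(\C)$. Take $L=\lceil\rho^2/(\bar\sigma^2-1)\rceil$, which is eventually at most $N$. Then $LTD^2=O(k^2su(1+su/h))=o(\C^2)$, and Theorem~\ref{thm:boundary} applies. \qed

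\subsubsection{Proof of Proposition \ref{prop:short}}

Let $\hat a_1$ and $\hat a_2$ be the averages of $M_tR_{t+1}$ over $t\le n$ and over $t>3n$. Write $\hat a_j=(I_N-\bar P_j)a+u_j$, where $\bar P_j$ and $u_j$ are the corresponding averages of $P_t$ and $M_tE_{t+1}$. Reject when $n\hat a_1^\top\hat a_2>\bar\sigma^2\sqrt{N/\gamma}$. Under the null, $\E(n\hat a_1^\top\hat a_2)^2\le\bar\sigma^4N$, so the level is $\gamma$.

Under the alternative, condition on $\cF_1$. If $S\ge0.9\,T\|a\|^2$, then $a^\top(\bar P_1+\bar P_2)a\le0.4\|a\|^2$. Since $\|\bar P_ja\|^2\le a^\top\bar P_ja$, this gives
\[
a^\top(I_N-\bar P_1)(I_N-\bar P_2)a\ge0.4\|a\|^2.
\]
The remaining terms of $\hat a_1^\top\hat a_2$ are $u_1^\top(I_N-\bar P_2)a$ and $\hat a_1^\top u_2$. By the memory condition, $\bar P_2$ is independent of $u_1$, so the first has second moment at most $\|a\|^2/n$. The second has second moment at most $2(\|a\|^2+N/n)/n$. The event $S\ge A\sqrt N$ is empty unless $n\|a\|^2\ge A\sqrt N/4$. Chebyshev's inequality completes the proof. \qed

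\subsubsection{Proof of Proposition \ref{prop:rank}}

Let $F$ be a set of firms. Rank the firms once with $F$ first and once with $F$ last, keeping the orders within $F$ and within its complement fixed. The two rank vectors differ by $N\mathbf 1_F-|F|\mathbf 1$. So a constant and $2k$ ranks can span any $k$ indicator vectors. By binary expansion, they can span a vector within distance $2^{1-k}\rho\sqrt N$ of any point of $[-\rho,\rho]^N$.

Repeat the construction of Theorem~\ref{thm:lower} with such characteristics approximating $m_t$. Then $d_t=\E[R_{t+1}\mid\cG_t]=M_tm_t$ satisfies $\sum_t\|d_t\|^2\le\delta^2$. Inequality~\eqref{eq:mean} still holds, and $\sqrt S\le\sqrt{\cL(d)}+1$. Lemma~\ref{lem:bayes} therefore gives $\E|S-2\C|\le c\,r_{2k+1}$.

Now shift each conditional law of $R_{t+1}$ given the past by $-d_t$, keeping the rule for the characteristics. This defines a null economy. Each conditional law is a Gaussian location mixture, so by convexity its relative entropy from the shifted law is at most $\|d_t\|^2/2$. Apply the chain rule and Pinsker's inequality. \qed

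\subsection{Auxiliary lemmas}

The first lemma bounds the fluctuation of the log likelihood ratio in terms of capacity alone. Polyanskiy and Verd\'u (2014) control such variances by the Poincar\'e inequality. We first reduce to one dimension by Ehrhard's inequality, which Paouris and Valettas (2018) use in a similar way.

\begin{lemma}\label{lem:var}
Let $G\sim\cN(0,I_{NT})$. For every $a\in\cA$,
\[
\E\imath_a(G)\le\C,\qquad \{\Var\imath_a(G)\}^{1/2}\le1+\sqrt{1+2\C}.
\]
\end{lemma}

\begin{proof}
The first claim is the redundancy--capacity theorem. Let $q_\theta$ be the output law under the prior $(1-\theta)\pi^*+\theta\delta_a$. Its mutual information is at most $\C$ and at least $(1-\theta)\C+\theta\KL(\cN(a,I)\|q_\theta)$. Hence $\KL(\cN(a,I)\|q_\theta)\le\C$. Let $\theta\downarrow0$ and use lower semicontinuity to get $\E\imath_a(G)=\KL(\cN(a,I)\|q_0)\le\C$.

The function $F=-\imath_a$ is convex and $\E e^{F(G)}=1$. Let $\Phi_0$ be the standard normal distribution function. Ehrhard's (1983) inequality states that $\Phi_0^{-1}(\P\{G\in K\})$ is concave under Minkowski combinations of convex sets $K$. So $y\mapsto\Phi_0^{-1}(\P\{F(G)\le y\})$ is concave. Its generalized inverse $f$ is convex, and $F(G)$ has the law of $f(\zeta)$ with $\zeta\sim\cN(0,1)$.

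Bounding $f$ below by its tangent at $x$ gives
\[
1=\E e^{f(\zeta)}\ge\exp\{f(x)-xf'(x)+f'(x)^2/2\}.
\]
That is, $(f'(x)-x)^2\le x^2-2f(x)$. Therefore $\E(f'(\zeta)-\zeta)^2\le1+2\C$. Minkowski's inequality and the Poincar\'e inequality $\Var f(\zeta)\le\E f'(\zeta)^2$ finish the proof.
\end{proof}

\begin{lemma}\label{lem:proj}
For any prior $\pi$ and any economy, $\E(J-\imath_a(G))_+\le1$.
\end{lemma}

\begin{proof}
The integrand defining $\imath_a(G)$ is the integrand defining $J$ multiplied by
\[
\exp\sum_t\big\{(b_t-a_t)^\top P_tZ_t-\tfrac12\|P_t(b_t-a_t)\|^2\big\}.
\]
This factor has mean one given the whole economy. Hence $\E e^{J-\imath_a(G)}=1$. Now use $x_+\le e^x$.
\end{proof}

The next lemma is a discrete-time form of a covariance estimate from stochastic localization (Eldan, 2020).

\begin{lemma}\label{lem:revision}
(a) For any random path $a\in\cA$ and any filtration $(\cH_t)$,
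\[
\sum_{t=1}^T\E\big\|\E[a_t\mid\cH_{t+1}]-\E[a_t\mid\cH_t]\big\|^2\le D^2.
\]
(b) If $A$ has covariance $\Psi$ and $Z\sim\cN(0,I)$ is independent of $A$, then
\[
\E\|\E[A\mid A+Z]-\E A\|^2\ge\tr\{\Psi^2(I+\Psi)^{-1}\}.
\]
\end{lemma}

\begin{proof}
(a) The $t$th term equals $\E\|\E[a_t\mid\cH_{t+1}]\|^2-\E\|\E[a_t\mid\cH_t]\|^2$. For $t<T$, replacing $a_t$ by $a_{t+1}$ in the first expectation changes it by at most $2\rho\,\E\|a_{t+1}-a_t\|$. The resulting sum telescopes to at most $\rho^2$.

(b) The right side is the variance explained by the best linear predictor. The conditional mean explains at least as much.
\end{proof}

\begin{lemma}\label{lem:bayes}
There is $\omega=\omega(N,T,\rho)>0$ with the following property. Take an economy in $\cP(\cA)$ with $g\equiv0$ and a filtration $\cG_t\subset\cF_t$ to which returns are adapted. Suppose there are $\cG_t$-measurable projections $\tilde M_t$ with $\|\tilde M_t-M_t\|\le\omega$. Then $w_t=\E[\alpha_t\mid\cG_t]$ satisfies
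\[
\E(\cL(w)-2\C)_+\le c(1+D)(1+D+\sqrt{\C}).
\]
\end{lemma}

\begin{proof}
Choose $\omega$ so that $\omega\rho T(\sqrt N+2\rho)\le1$ and $8T\omega^2\rho^2\le1$. Put $\theta=(2+\sqrt\C)^{-1}$ and fix a positive integer $n\ge\rho^2/\theta$.

\emph{Step 1: subdividing the periods.} Take i.i.d.\ $B_{tj}\sim\cN(0,I_N/n)$, $j\le n$, independent of the economy, with average $\bar B_t$ over $j$. Set
\[
R_{tj}=R_{t+1}/n+B_{tj}-\bar B_t .
\]
These sum over $j$ to $R_{t+1}$. Given $\cF_t$, they are i.i.d.\ $\cN(\alpha_t/n,I_N/n)$.

Obtain $\cF_{tj}$ from $\cF_t$, and $\cG_{tj}$ from $\cG_t$, by adjoining all $B_{si}$ with $s<t$ and all $R_{ti}$ with $i<j$. Both families increase in lexicographic order. Put
\[
w_{tj}=\E[\alpha_t\mid\cG_{tj}],\qquad \cL_n=\frac1n\sum_{t,j}\|\alpha_t-w_{tj}\|^2,
\]
and note that $w_{t1}=w_t$. Let $p_{tj}$ and $q_{tj}$ be the conditional densities of $y_{tj}=\sqrt nR_{tj}$ given $\cF_{tj}$ and given $\cG_{tj}$. Define
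\[
K=\sum_{t,j}\log\frac{p_{tj}(y_{tj})}{q_{tj}(y_{tj})}.
\]

\emph{Step 2: $\cL_n$ is controlled by $K$.} Drop the indices. The density $p$ is $\cN(\alpha/\sqrt n,I_N)$. The density $q$ has mean $w/\sqrt n$, and by Hoeffding's lemma it is sub-Gaussian with variance proxy $1+\rho^2/n\le1+\theta$. For every vector $u$, H\"older's inequality gives
\begin{align*}
\int p^{1-\theta}q^\theta
&\le\Big(\int e^{-\theta u^\top y}p\Big)^{1-\theta}\Big(\int e^{(1-\theta)u^\top y}q\Big)^\theta\\
&\le\exp\Big[\theta(1-\theta)\Big\{-\frac{u^\top(\alpha-w)}{\sqrt n}+\frac{1+\theta}2\|u\|^2\Big\}\Big].
\end{align*}
Take $u=(\alpha-w)/\{(1+\theta)\sqrt n\}$. The left side is the conditional mean of $(q/p)^\theta$ given $\cF_{tj}$. Iterating over $(t,j)$, with $\lambda=(1-\theta)/(1+\theta)$, we obtain $\E\exp\{\theta(\lambda\cL_n/2-K)\}\le1$. Hence
\begin{equation}\label{eq:step2}
\E(\lambda\cL_n/2-K)_+\le1/\theta.
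\end{equation}

\emph{Step 3: $K$ is controlled by $\C$.} Let $\varphi$ be the $\cN(0,I_N)$ density. For each fixed $b\in\cA$, the product
\[
\prod_{t,j}\frac{\varphi(y_{tj}-\tilde M_tb_t/\sqrt n)}{q_{tj}(y_{tj})}
\]
has mean one, since each factor has conditional mean one given $\cG_{tj}$. Integrating over $\pi^*$ gives $\E e^{K-\tilde J}=1$, where
\[
\tilde J=-\log\int\exp\sum_t\Big\{(\tilde M_tb_t-\alpha_t)^\top E_{t+1}-\tfrac12\|\tilde M_tb_t-\alpha_t\|^2\Big\}\,\pi^*(db).
\]
Thus $\E(K-\tilde J)_+\le1$. Also $|\tilde J-J|\le\omega\rho\sum_t(\|E_{t+1}\|+2\rho)$, which has mean at most one. Combine these bounds with Lemma~\ref{lem:proj}, and apply Lemma~\ref{lem:var} conditionally on $a$:
\[
\E(K-\C)_+\le4+\sqrt{1+2\C}.
\]
Since $1/\lambda\le1+4\theta\le3$, this and~\eqref{eq:step2} give
\begin{equation}\label{eq:step3}
\E(\cL_n-2\C)_+\le6\big(\theta^{-1}+4+\sqrt{1+2\C}\big)+8\theta\C\le c(1+\sqrt\C).
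\end{equation}

\emph{Step 4: returning to whole periods.} Let $Q=n^{-1}\sum_{t,j}\|w_{tj}-w_t\|^2$. Because $\|\alpha_t-\tilde M_ta_t\|\le\omega\rho$,
\[
\|w_{tj}-w_t\|\le\big\|\E[a_t\mid\cG_{tj}]-\E[a_t\mid\cG_{t1}]\big\|+2\omega\rho .
\]
The second moment of the first term can only increase when $\cG_{tj}$ is replaced by $\cG_{t+1,1}$. Lemma~\ref{lem:revision}(a) therefore gives $\E Q\le2D^2+1$. The triangle inequality gives $\sqrt{\cL(w)}\le\sqrt{\cL_n}+\sqrt Q$, so
\[
\E(\cL(w)-2\C)_+\le\E(\cL_n-2\C)_++2\sqrt{\E\cL_n\,\E Q}+\E Q .
\]
By~\eqref{eq:step3}, $\E\cL_n\le c(1+\C)$, and the lemma follows.
\end{proof}

\end{document}
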